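# Symbolic regression is hard, even in one variable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Symbolic regression asks for a smallest formula, built from variables, real constants and given operators, that fits a list of numerical examples. Its standard NP-hardness proof has addition as the only operator and needs unboundedly many variables, whereas typical applications have many operators and few variables. We prove that the problem is NP-hard under randomised reductions for a single variable, for every set of arithmetic operators containing $+$ and $\times$. This remains true after adding the exponential and bounded-range sine and cosine, or after adding the logarithm. For arithmetic operators in one variable we give a constant-factor approximation algorithm. For every fixed number $d\ge5$ of variables we prove hardness of approximation within $(d-2)/2-\varepsilon$, even when all these operators, and many others, are available together.

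## 1. Introduction

This paper concerns the complexity of symbolic regression: from examples $(x_j,y_j)\in\mathbb Q^d\times\mathbb Q$, one wants a shortest formula $\varphi$ with $\varphi(x_j)=y_j$ for all $j$. Fitting the data is easy, by interpolation. The difficulty lies in making the formula short enough to be read as an explanation.

Symbolic regression is widely used to search for scientific laws (Schmidt and Lipson, 2009; Udrescu and Tegmark, 2020). Existing algorithms are either heuristics, surveyed by La Cava et al. (2021), or exact searches without a polynomial time bound, such as mixed-integer programming (Cozad and Sahinidis, 2018).

The usual justification is the NP-hardness theorem of Virgolin and Pissis (2022). Their formulas are sums of variables and constants, and their reduction from unbounded subset sum uses one variable per item. For fixed $d$, such instances are integer programs in fixed dimension, which are solvable in polynomial time (Lenstra, 1983). Virgolin and Pissis close by calling for bounds on other variants.

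Song et al. (2024) raise the question of richer operators. Their argument maps regression instances to Steiner arborescence instances and gives no lower bound for fixed $d$. The paper *How hard is science?* (2026) proves hardness of approximation, and W[1]-hardness in the number of variables or primitives used, and identifies their selection as a source of difficulty. To our knowledge, NP-hardness with arithmetic operators and free constants was open for every fixed number of input variables. The analogous question for two-layer neural networks was settled by Froese and Hertrich (2023).

Our starting point is the work of Mascle, Fijalkow and Lagarde (2023) on learning temporal formulas. They move a hitting set reduction from a large alphabet to a fixed one by replacing each element with a long block. Handling a block is so costly that all other expenses become negligible, and an induction on formulas shows that no cheaper strategy exists. They also extend hardness to larger fragments by making the extra operators replaceable by constants. We follow this plan with blocks of algebraically independent numbers in place of blocks of letters.

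We use three other known ideas. Counting constants by transcendence degree goes back to Motzkin and Belaga, and replacing generic numbers by random integers is in the spirit of Heintz and Schnorr (see Bürgisser et al., 1997, for both). Masking labels with long random keys, as we do in Section 5, is adapted from Hirahara (2022).

**Our contributions.** All our hardness results are under randomised reductions. Section 2 gives the definitions.

- Section 3 gives a constant-factor approximation algorithm for arithmetic formulas in one variable (Theorem 2).
- Section 4 transfers lower bounds from generic samples to random integer samples (Lemma 1).
- Section 5 proves hardness of approximation for fixed $d\ge5$ and any finite set of tame operators containing $+$ and $\times$ (Theorem 4).
- Section 6 proves the main result, NP-hardness in one variable (Theorem 5). It rests on an exact lower bound on formula size (Proposition 2).

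Section 7 lists the questions that remain.

**Summary of results.** In Table 1, every set of operators contains $+$ and $\times$, and $\mathrm{opt}$ is the minimal size of a fitting formula.

| Operators | One variable | Fixed $d\ge5$ |
|---|---|---|
| Subsets of $\{+,-,\times,\div\}$ | NP-hard (Thm. 5); size $4\,\mathrm{opt}+7$ in polynomial time (Thm. 2) | NP-hard to approximate within $\frac{d-2}{2}-\varepsilon$ (Thm. 4) |
| Subsets of $\{+,-,\times,\div,\exp,\sin,\cos\}$ or of $\{+,-,\times,\div,\log\}$ | NP-hard (Thm. 5) | same |
| Other finite sets of tame operators | not settled here | same |

*Table 1: The complexity of symbolic regression with a fixed number of variables.*

## 2. Preliminaries

We write $[n]=\{1,\dots,n\}$.

**Syntax and semantics.** An operator is a partial real function of one or two arguments. A formula over a finite set $Op$ of operators is a tree whose internal nodes are labelled by operators and whose leaves are labelled by variables or real constants. It is defined at a point if all its nodes are.

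The *size* of a formula is its number of nodes. A formula with $L$ leaves has size at least $2L-1$, with equality if all its operators are binary. A *shape* is a formula whose constants are left unspecified. A formula is *arithmetic* if it only uses $+,-,\times,\div$. Horner's rule writes a univariate polynomial of degree $e$ over $\{+,\times\}$ with $2e+1$ leaves.

**The learning problem.** A formula *fits* a sample if it is defined at every input and returns the corresponding label. For fixed $d$ and $Op$, the problem $\mathrm{SR}_d(Op)$ is:

> **INPUT:** a finite sample in $\mathbb Q^d\times\mathbb Q$, written in binary, and $K\in\mathbb N$.
>
> **QUESTION:** is the sample fitted by a formula over $Op$ of size at most $K$?

For instance, $x\times x+1$ has size $5$ and fits $(0,1),(1,2),(2,5)$.

**Reductions.** Our reductions run in randomised polynomial time. They always map positive instances to positive instances, and they map negative instances to negative instances with probability at least $1/2$. A polynomial time algorithm for a problem that is NP-hard in this sense would give $\mathsf{NP}\subseteq\mathsf{coRP}$, hence $\mathsf{NP}=\mathsf{ZPP}$.

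### Numerators and denominators

Each arithmetic formula in one variable $x$ has a *pair* $(p,q)$ of polynomials. The leaves $x$ and $c$ have pairs $(x,1)$ and $(c,1)$. For subformulas with pairs $(p_1,q_1)$ and $(p_2,q_2)$, the operators $\pm$, $\times$ and $\div$ give respectively
$$(p_1q_2\pm q_1p_2,\ q_1q_2),\qquad (p_1p_2,\ q_1q_2),\qquad (p_1q_2,\ q_1p_2).$$
Common factors are never cancelled. The formula *represents* a polynomial $f$ if $p=fq$ and $q\ne0$. An immediate induction gives the following.

**Fact 1.** *The degrees of $p$ and $q$ are at most the number of leaves labelled $x$. If the formula is defined at $\xi$, then $q(\xi)\neq0$ and its value is $p(\xi)/q(\xi)$.*

### Tame operators

An *elementary system* is a finite set of equations in real unknowns, each of which is polynomial or of the form $y=\exp x$ or $y=\arctan x$. An operator is *tame* if its graph is a coordinate projection of the solution set of such a system. Examples are the arithmetic operators, $\exp$, $\log$, $\tanh$, $\arctan$, the square root, the absolute value and the maximum.

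**Throughout, $\sin$ and $\cos$ are restricted to an interval $[-B,B]$, where $B$ is an arbitrary fixed number.** They are then tame: for an integer $h>B$ we can write $x=2h\arctan t$, and $\sin x$ and $\cos x$ become rational functions of $t$.

*Definable* means first-order definable with parameters in $(\mathbb R,+,\times,\exp,\arctan)$. This structure is o-minimal (van den Dries and Miller, 1994), which has the following standard consequences (van den Dries, 1998).

**Fact 2.**

1. *A definable subset of $\mathbb R$ is finite or contains a non-empty open interval.*
2. *A definable subset of $\mathbb R^m$ has empty interior if and only if its dimension is less than $m$. It then has measure zero.*
3. *A non-empty definable set of dimension $e$ has a projection onto some $e$ coordinates with non-empty interior.*
4. *The union of a definable family $(X_c)_{c\in\mathbb R^s}$ of sets of dimension at most $e$ has dimension at most $e+s$.*

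We also need a quantitative statement.

**Theorem 1** (Khovanskii, 1991; see Gabrielov and Vorobjov, 2004)**.** *The solution set of an elementary system with $V$ unknowns and polynomials of degree at most $\Delta$ has at most $(2\Delta)^{O(V^2)}$ connected components.*

**Discussion of the setting.** Exact fitting is the case of zero loss. Our hardness results therefore apply to minimising the training error under a size bound, within any multiplicative factor. The lower bounds allow arbitrary real constants, while positive instances only need rational constants of polynomial length. The results thus hold for either convention.

## 3. An approximation algorithm for one variable

For arithmetic formulas in one variable, the degree already determines the optimal size up to a constant factor.

**Theorem 2.** *Let $\{+,\times\}\subseteq Op\subseteq\{+,-,\times,\div\}$ and $d=1$. If a fitting formula exists, one of size at most $4\,\mathrm{opt}+7$ can be found in polynomial time. If $\div\notin Op$, the bound is $2\,\mathrm{opt}+3$.*

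*Proof.* Let the examples be $(x_j,y_j)$ for $j\in[N]$. Let an optimal formula have $\ell$ leaves labelled $x$, so that $\mathrm{opt}\ge2\ell-1$. Without division, Fact 1 shows that the interpolation polynomial has degree at most $\ell$. Horner's rule gives size at most $4\ell+1$.

With division, we look for the least $e$ for which there are polynomials $p,q$ of degree at most $e$ with $p(x_j)=y_jq(x_j)$ and $q(x_j)\ne0$ for all $j$. We have $e\le\min(\ell,N)$. For each $e$, the equations define a rational vector space, with a basis $b_0,\dots,b_h$ if it is non-zero. A suitable solution exists exactly when none of the $N$ linear forms $q(x_j)$ vanishes on this whole space. In that case some $\sum_i t^ib_i$ with $t\in[Nh+1]$ is suitable. Applying Horner's rule to $p$ and $q$ gives a formula of size at most $8e+3$. ∎

## 4. From generic samples to integer samples

The lower bounds of the next two sections hold for almost all real values of some parameters. The next lemma shows that random integers of polynomial length behave in the same way. Its counting argument is Vitushkin's (see Yomdin and Comte, 2004).

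**Lemma 1.** *Fix $d$ and a finite set $Op$ of tame operators. For $z\in\mathbb R^m$, let $S(z)$ be a list of $N$ examples whose entries are polynomials of degree at most $\Delta$ in $z$. Let $X$ be the set of $z$ such that a formula of size at most $K$ fits $S(z)$. If $X$ has empty interior, then a uniformly random $z\in[T]^m$ lies in $X$ with probability at most $2^{\mathrm{poly}(m,N,\Delta,K)}/T$. The polynomial depends only on $d$ and $Op$.*

*Proof.* There are $2^{O(K)}$ shapes. For each shape, take as unknowns the vector $z$, the constants, the value of every node on every example, and the auxiliary unknowns of the operators. Fitting is then expressed by an elementary system with $O(m+NK)$ unknowns and degree $O(\Delta)$. The set $X$ is the union of the projections of these solution sets.

Fixing coordinates of $z$ only adds equations, and projecting does not increase the number of components. By Theorem 1, the intersection of $X$ with any axis-parallel affine subspace has at most $C=2^{\mathrm{poly}(m,N,\Delta,K)}$ components.

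Since $X$ has measure zero, it misses the grid $\sigma+\{0,\dots,T\}^m$ for some $\sigma\in(0,1)^m$. Each point of $[T]^m$ lies inside its own closed unit cube of this grid. If a cube meets $X$, choose a face $F$ of least dimension that meets $X$, possibly the cube itself. Then $\dim F\ge1$ and $X$ misses the relative boundary of $F$. So the relative interior of $F$ contains a whole component of the intersection of $X$ with the affine span of $F$.

There are at most $2^m(T+1)^{m-1}$ such spans, and each face belongs to at most $2^m$ cubes. Hence at most $8^mCT^{m-1}$ of the $T^m$ cubes meet $X$. ∎

## 5. Hardness of approximation for a fixed number of variables

This section uses blocks in their simplest form. The lower bound only counts constants, so it does not depend on the choice of tame operators.

For sets $T_1,\dots,T_m\subseteq[n]$, let $\tau$ be the least size of a *hitting set*, that is, of a set meeting every $T_j$.

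**Theorem 3** (Dinur, Guruswami, Khot and Regev, 2005)**.** *Let $r\ge3$ and $\delta>0$. Given sets $T_j$ of size $r$ and $k\in[n]$, it is NP-hard to distinguish $\tau\le k$ from $\tau\ge(r-1-\delta)k$.*

**Theorem 4.** *Let $d\ge5$ and $\varepsilon>0$, and let $Op\supseteq\{+,\times\}$ be a finite set of tame operators. Approximating the minimal size of a fitting formula in $d$ variables within a factor $(d-2)/2-\varepsilon$ is NP-hard under randomised reductions.*

Take sets of size $d-1$ and an integer $M$. Each element $i\in[n]$ receives a *block* of $M$ parameters $z_{i,1},\dots,z_{i,M}$. For each set $T_j=\{i_2<i_3<\dots<i_d\}$ and each $t\in[M]$, the sample $S(z)$ contains the example
$$\bigl(t,\ j,\ z_{i_3,t}-z_{i_2,t},\ \dots,\ z_{i_d,t}-z_{i_2,t}\bigr)\ \longmapsto\ z_{i_2,t}.$$
The label can be recovered from the input and the block of any one element of $T_j$.

**Claim 1.** *If $\tau\le k$, then for every $z$ a formula over $\{+,\times\}$ of size at most $4k(M+md)$ fits $S(z)$.*

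*Proof.* Let $H$ be a hitting set of size at most $k$, and choose an element of $H$ in each $T_j$. Let $Z_i$ be the polynomial of degree less than $M$ with $Z_i(t)=z_{i,t}$. Define polynomials $A_i$ and $B_h$ of degree less than $m$ by their values on $[m]$:

- $A_i(j)=1$ if $i$ is the element chosen in $T_j$, and $A_i(j)=0$ otherwise.
- $B_h(j)=-1$ if the element chosen in $T_j$ is its element $i_h$, and $B_h(j)=0$ otherwise.

Then
$$\sum_{i\in H}A_i(x_2)Z_i(x_1)+\sum_{h=3}^dB_h(x_2)\,x_h$$
fits $S(z)$. With Horner's rule it has at most $2k(M+m)+2m(d-2)\le2k(M+md)$ leaves. ∎

**Proposition 1.** *For every shape with $s<\tau M$ constants, the set of $z$ such that a formula of this shape fits $S(z)$ has dimension less than $nM$.*

*Proof.* For $c\in\mathbb R^s$, let $X_c$ be the set of $z$ such that the formula with constants $c$ fits $S(z)$. Suppose that $X_c$ is non-empty. By Fact 2, there is a set $I\subseteq[n]\times[M]$ of $\dim X_c$ coordinates onto which $X_c$ projects with non-empty interior.

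Assume that $T_j\times\{t\}\subseteq I$ for some $j,t$. Then $X_c$ contains two points whose coordinates in $T_j\times\{t\}$ all differ by the same non-zero number. Their examples for $(j,t)$ have equal inputs and different labels, yet one formula fits both. This is impossible.

So for each $t$, the set $\{i:(i,t)\notin I\}$ is a hitting set. Hence $\dim X_c\le(n-\tau)M$, and the last item of Fact 2 concludes. ∎

*Proof of Theorem 4.* Use Theorem 3 with $r=d-1$, take $M=\lceil md/\delta\rceil$, and output $S(z)$ for random integers $z$ of sufficiently large polynomial length.

If $\tau\le k$, Claim 1 gives $\mathrm{opt}\le4(1+\delta)kM$. If $\tau\ge(d-2-\delta)k$, note that a formula of size at most $2\tau M-2$ has fewer than $\tau M$ leaves. By Proposition 1 and Lemma 1, with probability at least $1/2$,
$$\mathrm{opt}\ge2\tau M-1\ge(2d-4-3\delta)kM.$$
The ratio of the two bounds tends to $(d-2)/2$ as $\delta\to0$. ∎

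## 6. Hardness for one variable

This section proves the main result. By Theorem 2, a reduction for arithmetic formulas cannot create a large gap. We instead count leaves exactly.

**Theorem 5.** *Let $Op$ contain $+$ and $\times$, and be a subset of $\{+,-,\times,\div,\exp,\sin,\cos\}$ or of $\{+,-,\times,\div,\log\}$. Then $\mathrm{SR}_d(Op)$ is NP-hard under randomised reductions for every $d\ge1$.*

A generic monic polynomial of degree $D$ costs $2D$ leaves. A factor whose roots sum to zero has a vanishing coefficient, which saves one leaf. We construct a polynomial with many overlapping factors of this kind, so that choosing among them is the independent set problem. The lower bound has to exclude every other way of saving leaves.

Let $\Gamma$ be a graph with vertex set $[n]$ and independence number $\alpha$, and let $M=200n$. Each vertex and each edge receives its own *block* of $M$ indices, and these blocks partition a set $[D]$. For a vertex $j$, let $S_j$ be the union of its block and the blocks of its incident edges. We consider vectors $r\in\mathbb R^D$ such that
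$$\sum_{i\in S_j}r_i=0\qquad\text{for all }j\in[n].$$
Solving for one coordinate in each vertex block leaves $D-n$ free coordinates, which we denote by $z$. We call $r$ *generic* if these are algebraically independent over $\mathbb Q$. For $Z\subseteq[D]$ we let
$$f_Z=\prod_{i\in Z}(x-r_i),\qquad f=f_{[D]}.$$

**Example 1.** If $\Gamma$ is a single edge, then $f=f_1f_{12}f_2$, with one factor per block. Both $f_1f_{12}$ and $f_{12}f_2$ have a vanishing coefficient. The results below show that for generic $r$ only one leaf can be saved.

**Claim 2.** *For every $r$ as above, $f$ is computed by a formula over $\{+,\times\}$ with $2D-\alpha$ leaves.*

*Proof.* The sets $S_j$ for $j$ in a maximum independent set are disjoint. With $e=|S_j|$, we can write
$$f_{S_j}=(\cdots((x\times x+c_2)\times x+c_3)\cdots)\times x+c_e,$$
which has $2e-1$ leaves. Multiply these formulas and the remaining factors $x+(-r_i)$. ∎

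**Proposition 2.** *If $r$ is generic, every arithmetic formula representing $f$ has at least $2D-\alpha$ leaves.*

### A lower bound for arithmetic formulas

We fix a generic $r$ throughout this subsection.

**Derivations.** A derivation is an additive map $\partial:\mathbb C\to\mathbb C$ with $\partial(ab)=a\,\partial b+b\,\partial a$. It *kills* $a$ if $\partial a=0$. We extend it to $\mathbb C(x)$ by $\partial x=0$. We use three facts.

- **(D1)** If a finite tuple $a$ has transcendence degree $t$ over $\mathbb Q$, the vectors $\partial a$ form a complex space of dimension $t$. Requiring $\partial$ to kill $e$ given numbers leaves dimension at least $t-e$.
- **(D2)** If $\partial$ kills the coefficients of a non-zero polynomial, it kills its roots.
- **(D3)** We have $\partial(\operatorname{Res}_\rho\psi)=\operatorname{Res}_\rho(\partial\psi)$ for $\psi\in\mathbb C(x)$. For a simple root $\rho$ of a polynomial $p$, we have $\partial\rho=-\operatorname{Res}_\rho(\partial p/p)$.

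The first two are standard in characteristic zero. The first part of (D3) holds because $\partial$ preserves regularity at $\rho$, and $\partial(x-\rho)^{-k}$ has no residue for $k\ge1$. The second part follows by applying $\partial$ to $p(\rho)=0$.

**Relations.** Let $\Lambda\subseteq\mathbb C^D$ be the span of the indicator vectors $\mathbf 1_{S_j}$. We call its elements *relations*. A non-empty set $Z$ is *balanced* if $\mathbf 1_Z\in\Lambda$. Let $t(Z)$ be the transcendence degree of $(r_i)_{i\in Z}$.

- **(R1)** A relation is constant on each block, so it takes each of its values at least $M$ times.
- **(R2)** There are at most $\alpha$ pairwise disjoint balanced sets. Indeed, if $\mathbf 1_Z=\sum_j\mu_j\mathbf 1_{S_j}$, the vertex blocks show that $\mu_j\in\{0,1\}$, and the edge blocks show that $\{j:\mu_j=1\}$ is independent. A union of $k\ge1$ disjoint balanced sets is balanced and contains at least $k$ vertex blocks.
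- **(R3)** We have $t([D])=D-n$, hence $t(Z)\ge|Z|-n$ for all $Z$.
- **(R4)** If $\sum_i\lambda_i\partial r_i=0$ for every derivation $\partial$, then $\lambda\in\Lambda$. Indeed, the vectors $\partial r$ lie in the annihilator of $\Lambda$, and they fill it by (D1).

By (R4) and (R1), the numbers $r_i$ are distinct.

**Saved leaves give relations.** Fix an arithmetic formula representing $f$, with pair $(P,Q)$. Let it have $\ell$ leaves labelled $x$ and $s$ constant leaves. We may assume that $\ell+s\le2D$.

Each $r_i$ is a root of $P\neq0$, so the constants have transcendence degree at least $D-n$. Fact 1 gives $\ell\ge D+\deg Q$. Therefore
$$D-n\le s\le D,\qquad\deg Q\le\ell-D\le n.\tag{1}$$
Let $R=\{i:Q(r_i)\ne0\}$. For $i\in R$, the number $r_i$ is a simple root of $P=fQ$. Moreover
$$|R|\ge D-\deg Q\ge2D-\ell\ge\ell-2n.\tag{2}$$

The polynomial $P$ is obtained by evaluating an integer polynomial in $x$ and in one indeterminate per constant leaf. For a constant leaf $c$, we write $P_c$ for the corresponding partial derivative, evaluated at the actual constants. Thus $\partial P=\sum_cP_c\,\partial c$. We use the same notation for subformulas.

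We identify $\mathbb C^R$ with the vectors of $\mathbb C^D$ supported in $R$. We write $\lambda|_Z$ for $\lambda$ with the entries outside $Z$ set to zero. Define
$$\operatorname{Res}_\lambda\psi=\sum_{i\in R}\lambda_i\operatorname{Res}_{r_i}\psi,\qquad U=\{\lambda\in\mathbb C^R:\operatorname{Res}_\lambda(P_c/P)=0\text{ for all }c\}.$$
Intuitively, $U$ consists of the linear combinations of roots that no constant can move to first order. It is defined by $s$ linear equations, so by (2),
$$\dim U\ge2D-(\ell+s).\tag{3}$$
It remains to prove that $\dim U\le\alpha$.

**Cutting the formula at a node.** Let the subformula at a node $v$ have pair $(p_v,q_v)$, with $\ell_v$ leaves labelled $x$ and $s_v$ constants. These constants are *inside* $v$, and the others are *outside* $v$.

If $v$ has parent $y$ and sibling $v'$, then $(p_y,q_y)^{\top}=T_v(p_v,q_v)^{\top}$ for a matrix $T_v$ with entries among $0,\pm p_{v'},\pm q_{v'}$. Multiplying these matrices from the root down to $v$ gives
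$$\begin{pmatrix}P\\Q\end{pmatrix}=A_v\begin{pmatrix}p_v\\q_v\end{pmatrix},\qquad A_v=\begin{pmatrix}a_v&b_v\\\tilde a_v&\tilde b_v\end{pmatrix}.$$
At the root, $A_v$ is the identity. The entries of $A_v$ have degree at most $\ell-\ell_v$ and only involve constants outside $v$. Neither row is zero, since $P,Q\ne0$.

We can also write $(a_v,b_v)^{\top}=E_v(p_{v'},q_{v'})^{\top}$. Up to transposition and the signs of its entries, $E_v$ is
$$\begin{pmatrix}0&a_y\\a_y&b_y\end{pmatrix},\qquad\begin{pmatrix}a_y&0\\0&b_y\end{pmatrix},\qquad\text{or}\qquad\begin{pmatrix}0&a_y\\b_y&0\end{pmatrix},\tag{4}$$
according to whether $y$ is labelled $\pm$, $\times$ or $\div$.

Let $R_v$ be the set of $i\in R$ such that $a_v(r_i)$ and $b_v(r_i)$ are not both zero. These sets decrease along each branch. The polynomial $h_v=f_{R\setminus R_v}$ divides $a_v$ and $b_v$, with quotients of degree at most $e_v=\ell-\ell_v-\deg h_v$. By (2),
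$$0\le e_v\le|R_v|-\ell_v+2n,\qquad\text{and in particular}\qquad|R_v|\ge\ell_v-2n.\tag{5}$$

A node $v$ is *pure* if $a_v=0$ or $b_v=0$. The root is pure.

**Lemma 2.** *If $v$ is pure, then $|R_v|\le\ell_v$, and $\lambda|_{R_v}\in\Lambda$ for every $\lambda\in U$. In particular, $U\subseteq\Lambda$.*

*Proof.* Assume $b_v=0$, the other case being symmetric. Then $P=a_vp_v$. For $i\in R$ the root $r_i$ of $P$ is simple, so $i\in R_v$ if and only if $p_v(r_i)=0$. This gives $|R_v|\le\ell_v$.

For $c$ inside $v$ we have $P_c/P=(p_v)_c/p_v$. By (D3), every derivation $\partial$ satisfies
$$\sum_{i\in R_v}\lambda_i\partial r_i=-\operatorname{Res}_\lambda(\partial p_v/p_v)=-\sum_{c\text{ inside }v}\partial c\cdot\operatorname{Res}_\lambda(P_c/P)=0.$$
We conclude by (R4). ∎

We now vary the two sides of a cut separately. A derivation is *inner* for $v$ if it kills the constants outside $v$, and *outer* if it kills those inside $v$. Define the vector spaces
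$$\mathcal G_v=\{p_v\partial q_v-q_v\partial p_v:\partial\text{ inner}\},\qquad\mathcal W_v=\{(a_v\partial b_v-b_v\partial a_v)/h_v^2:\partial\text{ outer}\}.$$
If $a_v=h_va$ and $b_v=h_vb$, the second expression equals $a\,\partial b-b\,\partial a$. So $\mathcal W_v$ consists of polynomials of degree at most $2e_v$. The next two lemmas show that these spaces are orthogonal and large.

**Lemma 3.** *For all $\lambda\in U$, $g\in\mathcal G_v$ and $w\in\mathcal W_v$, we have $\operatorname{Res}_\lambda(h_v^2wg/P^2)=0$.*

*Proof.* We omit the subscript $v$. Let $g$ come from an inner derivation $\partial$ and $w$ from an outer derivation $\partial'$. For each $j$ we have $\sum_{i\in S_j}\partial'\partial r_i=0$. Since $\lambda\in\Lambda$, (D3) gives
$$0=-\sum_i\lambda_i\,\partial'\partial r_i=\operatorname{Res}_\lambda\left(\frac{\partial'\partial P}{P}-\frac{\partial P\,\partial'P}{P^2}\right).$$
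Now $\partial P=\sum_{c\text{ inside}}(ap_c+bq_c)\,\partial c$, and $\partial'$ kills $p_c$ and $q_c$. Hence
$$\partial'\partial P=\partial'a\,\partial p+\partial'b\,\partial q+\sum_{c\text{ inside}}P_c\,\partial'\partial c.$$
The last sum contributes nothing, because $\lambda\in U$. Finally, expanding with $P=ap+bq$ gives
$$P(\partial'a\,\partial p+\partial'b\,\partial q)-\partial P\,\partial'P=(a\,\partial'b-b\,\partial'a)(p\,\partial q-q\,\partial p)=h^2wg.\qquad∎$$

**Lemma 4.** *Let $\ell_v>n$. Then:*

1. *$\det A_v\ne0$.*
2. *$\mathcal G_v$ is a subspace of the polynomials of degree less than $\ell_v+n$, of codimension $\gamma_v\le\ell_v-s_v+2n$.*
3. *$\dim\mathcal W_v\ge|R_v|-n-s_v$.*

*Proof.* We omit the subscript $v$ on polynomials and matrices. We have
$$p\det A=Q(\tilde bf-b),\qquad q\det A=Q(a-\tilde af).$$
By (1), $a$ and $b$ have degree less than $D$. Since $(\tilde a,\tilde b)\neq(0,0)$, one of the two brackets has degree at least $D$. So $\det A$ is non-zero, of degree at least $\deg Q+D-\ell_v$.

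Let $g\in\mathcal G_v$ come from an inner derivation $\partial$. Then
$$g\det A=P\,\partial Q-Q\,\partial P=-Q^2\partial f.$$
Since $f$ is monic, $\deg\partial f<D$, so $\deg g<\deg Q+\ell_v\le\ell_v+n$. Moreover, $g=0$ implies $\partial f=0$, hence $\partial r=0$. By (D1) and (1),
$$\dim\mathcal G_v\ge D-n-(s-s_v)\ge s_v-n,$$
which proves the second item.

Let $w\in\mathcal W_v$ come from an outer derivation $\partial$. Then
$$a\,\partial P-P\,\partial a=qh^2w,\qquad b\,\partial P-P\,\partial b=-ph^2w.$$
If $w=0$ and $i\in R_v$, evaluating at $r_i$ gives $(\partial P)(r_i)=0$, hence $\partial r_i=0$. By (D1), $\dim\mathcal W_v\ge t(R_v)-s_v$, and (R3) gives the third item. ∎

Orthogonality to all polynomials of low degree forces a relation to be almost constant.

**Lemma 5.** *Let $\lambda\in\Lambda$ and $Z\subseteq[D]$. Let $w\ne0$ be a polynomial and $m$ an integer with $\deg w+2n+1<m\le|Z|$. Assume that*
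$$\sum_{i\in Z}\lambda_i\operatorname{Res}_{r_i}(wg/f_Z^2)=0\qquad\text{for all polynomials $g$ with }\deg g<m.$$
*Then $\lambda$ takes the same value at all but at most $(\deg w)/2$ indices of $Z$.*

*Proof.* Let $F$ be the polynomial of degree less than $2|Z|$ such that
$$F\equiv\lambda_iw\pmod{(x-r_i)^2}\qquad\text{for all }i\in Z.$$
By assumption, the residues of $Fg/f_Z^2$ sum to zero whenever $\deg g<m$. It follows that $\deg F<2|Z|-m$. Otherwise we could take $g=x^{2|Z|-1-\deg F}$, for which the sum is the leading coefficient of $F$.

Suppose that $F$ is not a scalar multiple of $w$. Let $\partial$ kill the following numbers:

- the $n$ coordinates of $\lambda$ in the basis $(\mathbf 1_{S_j})_j$;
- the $\deg w+1$ coefficients of $w$;
- the $|Z|-m$ coefficients of $F$ in degrees $|Z|$ to $2|Z|-m-1$.

For $i\in Z$, the number $r_i$ is a multiple root of $F-\lambda_iw$. Applying $\partial$ to $(F-\lambda_iw)(r_i)=0$ therefore gives $(\partial F)(r_i)=0$. As $\deg\partial F<|Z|$, we get $\partial F=0$. So $\partial$ kills the non-zero polynomial $F-\lambda_iw$, and it kills $r_i$ by (D2). By (D1),
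$$t(Z)\le n+\deg w+1+|Z|-m<|Z|-n,$$
contradicting (R3).

Hence $F=\mu w$ for a scalar $\mu$. Whenever $\lambda_i\ne\mu$, the polynomial $(x-r_i)^2$ divides $w$. ∎

We can now carry out the induction on the formula.

**Lemma 6.** *For every pure node $u$, the set $R_u$ contains $\dim(U|_{R_u})$ pairwise disjoint balanced sets.*

*Proof.* We proceed from the leaves upwards, and may assume that $U|_{R_u}\ne0$. By Lemma 2 and (R1), $M\le|R_u|\le\ell_u$.

Starting from $v_0=u$, repeatedly move to a child with the most leaves labelled $x$. Stop at the first node $v=v_k$ with $\ell_u-\ell_v>7n$. Let $y$ be its parent and $v'$ its sibling. Then
$$\ell_u-\ell_y\le7n,\qquad\ell_v\ge\ell_y/2>96n.$$

*Case 1: $E_{v_1}$ is singular.* By (4), it has a single non-zero entry. So both children of $u$ are pure, and $P=\pm a\pi\pi'$. Here $a$ is the non-zero one of $a_u,b_u$, and $\pi,\pi'$ are members of the pairs of the two children. For $i\in R_u$, exactly one of $\pi,\pi'$ vanishes at $r_i$. Hence the sets of the two children partition $R_u$. The space $U|_{R_u}$ embeds into the direct sum of its restrictions to the two parts, and we apply the induction hypothesis to both children.

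*Case 2: some $v_j$ with $0<j<k$ is pure.* By (5),
$$|R_u\setminus R_{v_j}|\le\ell_u-\ell_{v_j}+2n\le9n<M.$$
For $\lambda\in U$, the vector $\lambda|_{R_u}-\lambda|_{R_{v_j}}$ is a relation by Lemma 2, so it is zero by (R1). We apply the induction hypothesis to $v_j$.

*Case 3: otherwise.* By (4), the matrices $E_{v_1},\dots,E_{v_k}$ all have non-zero determinant. So do $T_{v_1},\dots,T_{v_k}$, since $\det A_v\ne0$ by Lemma 4. We show in three steps that $U|_{R_u}$ is spanned by one indicator vector.

*Step 1: $|R_u\setminus R_v|\le2n$.* Let $Z_j=R_{v_{j-1}}\setminus R_{v_j}$ and $i\in Z_j$, and let $v_j'$ be the sibling of $v_j$. At $r_i$, the first row of $A_{v_{j-1}}$ is non-zero and that of $A_{v_j}=A_{v_{j-1}}T_{v_j}$ is zero. So $r_i$ is a root of $\det T_{v_j}$. Since $Q(r_i)\ne0$, the pair of $v_j'$ is non-zero at $r_i$, so $r_i$ is also a root of $\det E_{v_j}$.

Thus $r_i$ is algebraic both over the constants inside $v_j'$ and over the constants outside $v_{j-1}$. Adjoining the former to the latter therefore raises the transcendence degree by at most $s_{v_j'}-t(Z_j)$. Summing over $j$, the transcendence degree of all the constants is at most
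$$s-\sum_jt(Z_j)\le D-t(R_u\setminus R_v)\le D-|R_u\setminus R_v|+n.$$
It is also at least $D-n$, which proves the bound.

*Step 2: $\mathcal W_v$ has a subspace of dimension greater than $\gamma_v$ whose elements have degree at most $70n$.*

Assume first that $\ell_{v'}<26n$. By (5), $e_v\le\ell_u-\ell_v+2n\le35n$, so all of $\mathcal W_v$ satisfies the degree bound. By Step 1 and (5), $|R_v|\ge\ell_u-4n>\ell_v+3n$. Lemma 4 then gives
$$\dim\mathcal W_v>\ell_v-s_v+2n\ge\gamma_v.$$

Assume now that $\ell_{v'}\ge26n$. By (5), $e_y\le9n$, so $\dim\mathcal W_y\le19n$. The third item of Lemma 4 and (5) give $s_y\ge|R_y|-20n\ge\ell_y-22n$. The second item, applied to $v$ and $v'$, gives
$$\gamma_v+\gamma_{v'}\le\ell_y-s_y+4n\le26n.$$
So the elements $g$ of $\mathcal G_{v'}$ of degree at most $26n$ form a space of dimension at least $26n+1-\gamma_{v'}>\gamma_v$.

An inner derivation for $v'$ is outer for $v$ and kills $E_v$. If it yields $g\in\mathcal G_{v'}$, then it yields $g\det E_v/h_v^2\in\mathcal W_v$. This map on $g$ is linear and injective. It raises degrees by at most $2(\ell-\ell_y)-2\deg h_v\le2e_y\le18n$. Its image is the required subspace.

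*Step 3: conclusion.* Fix $\lambda\in U$. By Lemma 3, each $w\in\mathcal W_v$ gives a linear form $g\mapsto\operatorname{Res}_\lambda(h_v^2wg/P^2)$ on the polynomials of degree less than $\ell_v+n$, taken modulo $\mathcal G_v$. This quotient has dimension $\gamma_v$. By Step 2, the form is zero for some $w\ne0$ of degree at most $70n$.

Write $P=h_vf_{R_v}J$, where $J=Qf_{[D]\setminus R}$ has degree at most $2n$. Taking for $g$ the multiples of $J^2$, we obtain the assumption of Lemma 5 with $Z=R_v$ and $m=\ell_v-3n$. The conditions on $m$ hold, since $m>93n$, and $m\le|R_v|$ by (5).

Together with Step 1, this shows that $\lambda$ takes a single value $\mu$ on all but at most $37n<M$ indices of $R_u$. As $\lambda|_{R_u}$ is a relation, (R1) shows that all its non-zero entries equal $\mu$.

So every element of $U|_{R_u}$ is a multiple of an indicator vector. A non-zero complex vector space covered by finitely many lines is a line. Hence $U|_{R_u}$ is spanned by one vector $\mathbf 1_Z$, and $Z\subseteq R_u$ is balanced. ∎

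*Proof of Proposition 2.* Lemma 6 at the root and (R2) give $\dim U\le\alpha$. By (3), $\ell+s\ge2D-\alpha$. ∎

### Larger fragments

The additional operators of Theorem 5 do not help to compute a polynomial. This follows from the functional form of Schanuel's conjecture.

**Theorem 6** (Ax, 1971)**.** *Let $m\geq1$, and let $u_1,\dots,u_m$ be complex-valued analytic functions on an open interval, linearly independent over $\mathbb Q$ modulo constants. Then $\mathbb C(u_1,\dots,u_m,e^{u_1},\dots,e^{u_m})$ has transcendence degree at least $m+1$ over $\mathbb C$.*

**Lemma 7.** *Let $Op$ be as in Theorem 5. If a formula over $Op$ is defined and equal to a polynomial $f$ on a non-empty open interval, then some arithmetic formula with no more leaves represents $f$.*

*Proof.* All nodes compute analytic functions on the interval. We define functions $u_j$ and a field $\mathbb F$ as follows.

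- If $\log\notin Op$, the $u_j$ are the arguments of the $\exp$ nodes and $\sqrt{-1}$ times the arguments of the $\sin$ and $\cos$ nodes. The field $\mathbb F$ is generated over $\mathbb C$ by the $e^{u_j}$.
- If $\log\in Op$, the $u_j$ are the values of the $\log$ nodes. The field $\mathbb F$ is generated over $\mathbb C$ by the $u_j$.

In both cases every unary node computes an element of $\mathbb F$. So every node computes an element of $\mathbb F(x)$, and this field contains all $u_j$ and $e^{u_j}$.

Let $m$ be the dimension of the $\mathbb Q$-span of the $u_j$ modulo constants. Over $\mathbb C$, the field $\mathbb F$ has transcendence degree at most $m$. The field $\mathbb F(x)$ has transcendence degree at least $m+1$, by Theorem 6, or trivially if $m=0$. Hence $x$ is transcendental over $\mathbb F$.

Regard the maximal subformulas with a unary root as constants from $\mathbb F$. This gives an arithmetic formula with a pair $(P,Q)$ over $\mathbb F$. The function $P-fQ$ is zero, so by transcendence all its coefficients are zero. Now replace each of these subformulas by its value at one point $\xi$ of the interval. The identity $P=fQ$ is preserved, and $Q(\xi)\ne0$ by Fact 1. ∎

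*Proof of Theorem 5.* It suffices to treat $d=1$, since further variables can be set to zero. We reduce from the independent set problem (Karp, 1972). Given $\Gamma$ and $k\in[n]$, let
$$N=2D+1,\qquad K=2(2D-k)-1.$$
For $z\in\mathbb R^{D-n}$ and $\xi\in\mathbb R^N$, let $S(z,\xi)$ consist of the examples $(\xi_j,f(\xi_j))$. We output $S(z,\xi)$ and $K$, where $z$ and $\xi$ are random integer vectors of sufficiently large polynomial length.

If $\alpha\ge k$, Claim 2 gives a fitting formula of size at most $K$.

Let $\alpha<k$. By Lemma 1, it suffices to show that the set of $(z,\xi)$ giving positive instances has empty interior. Suppose that it contains an open box, and fix algebraically independent coordinates $z$ within this box. Then the set of $\xi$ giving positive instances has dimension $N$.

A shape of size at most $K$ has at most $2D-k$ leaves. For such a shape and constants $c$, let $Y_c\subseteq\mathbb R$ be the set where the formula is defined and equals $f$. The formula fits $S(z,\xi)$ exactly when $\xi\in Y_c^N$. If all the sets $Y_c$ were finite, Fact 2 would bound the dimension above by $2D-k<N$. So some $Y_c$ contains an open interval.

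By Lemma 7, an arithmetic formula with at most $2D-k<2D-\alpha$ leaves represents $f$. This contradicts Proposition 2. ∎

## 7. Perspectives and open problems

Symbolic regression remains NP-hard when there is no variable to select and no noise. In the instances of Theorem 5, interpolation even recovers the target function, and the whole difficulty lies in finding its shortest expression.

Theorem 5 does not cover $\exp$ and $\log$ together. Lemma 7 fails for this combination, because $\exp(k\times\log x)$ is a short formula for $x^k$. For these operators we only obtain hardness from five variables on.

**Open problem 1.** *Is $\mathrm{SR}_1(\{+,-,\times,\div,\exp,\log\})$ NP-hard?*

The gap in Section 6 is small compared with the size of the formula, so it says little about the best ratio in Theorem 2.

**Open problem 2.** *Is there a polynomial time approximation scheme for arithmetic formulas in one variable?*

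Our arguments use randomness, exact fitting and a bounded range for sine and cosine. We do not know whether the reductions can be made deterministic, whether hardness persists for bounded data and a constant error tolerance, or what happens for the unrestricted sine. Membership in NP also remains open, since optimal formulas may need complicated real constants.
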